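# Fast Generalization Rates for Support Vector Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds the out-of-sample loss of the maximum utility support vector machine (MU-SVM) of Sun (2024). When the kernel eigenvalues decay like $j^{-a}$ and the regularization parameter is $\mu$, the effective dimension is of order $\mu^{-1/a}$. Uniform convergence yields a complexity term equal to the square root of the effective dimension per observation. We remove the square root for $1<a\le 8/7$, and we show that the resulting term is optimal up to logarithms. No condition is placed on the outcome probabilities, and the in-sample ramp loss keeps its coefficient of one. The complexity term is computed from the Gram matrix. We also prove that no bound on the generalization error of the ramp loss itself can attain this rate.

Keywords: Effective dimension, Generalization bound, Maximum utility estimation, Support vector machine.

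JEL Classification: C14, C45, C52, C53

## 1 Introduction

This paper asks how far the out-of-sample performance of a support vector decision rule can fall short of its in-sample performance. A decision-maker fits a score $\hat f$ to $n$ observations and acts on its sign. A wrong action has a cost that varies with the outcome and the covariates. A lender who has fitted an approval rule to past loans, for example, needs an upper confidence limit for its loss on future applicants.

Sun (2024) proposes the MU-SVM for this problem. His main theorem (Theorem 4) bounds the expected loss by the in-sample ramp loss plus a term of order $(n\mu)^{-1/2}$. The bound is uninformative when $\mu$ is of order $1/n$, which is how the tuning grid in that paper is scaled.

Three strands of the literature bear on this bound. The first is uniform convergence. Sun follows Bartlett and Mendelson (2002), whose dimension-free bound has been given its tight form by Larsen and Schalburg (2025). If the kernel eigenvalues are at most $j^{-a}$, uniform convergence gives $\nu^{1/2}$, where
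$$\nu=\mu^{-1/a}/n$$
is the effective dimension per observation; see Mendelson (2003) and Steinwart and Christmann (2008, Chapter 7).

The second strand is algorithmic stability (Bousquet and Elisseeff (2002), Rivasplata et al. (2018), Bousquet et al. (2020)). Nguyen-Cung and Nguyen (2026) obtain the optimal bound for uniformly stable algorithms. For the SVM, the stability term is of order $(n\mu)^{-1}$, which again does not vanish at $\mu=1/n$.

The third strand obtains fast rates from additional structure. Examples are the curvature of the squared loss (Zhang (2005)), low noise (Steinwart and Christmann (2008, Theorem 7.23)), and separability. In the separable case, Hanneke and Kontorovich (2026) prove the sharp margin bound for the hard-margin SVM.

We obtain the fast rate $\nu$ without such structure. The table compares complexity terms for $1<a\le 8/7$. It omits logarithms and sampling terms, and it evaluates the uniform bounds on a ball of squared radius of order $1/\mu$, as Sun does.

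| Bound | Complexity term | $a=8/7$, $\mu=1/n$ |
|---|---|---|
| Sun; Larsen and Schalburg | $(n\mu)^{-1/2}$ | $1$ |
| Stability | $(n\mu)^{-1}$ | $1$ |
| Uniform convergence with eigenvalue decay | $\nu^{1/2}$ | $n^{-1/16}$ |
| Lower limit for any bound on the ramp risk (Proposition 4(ii)) | $\nu^{a/(2a-1)}$ | $n^{-1/9}$ |
| Theorem 1(i), matched by Proposition 4(i) | $\nu$ | $n^{-1/8}$ |

The fourth row explains why a different proof is needed. Sun's argument and the stability arguments first replace the expected loss by the expected ramp loss, and this step already costs a power of $n$. We compare the expected loss directly with the in-sample ramp loss.

The result has limits. For $a>8/7$, we improve on $\nu^{1/2}$ but do not determine the optimal exponent. Our bounds carry logarithmic factors and a large universal constant. Earlier bounds can be smaller when $\mu$ is large, or when the fitted norm is far below its worst-case value.

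Section 2 introduces the notation, and Section 3 states the results. Section 4 lists open questions. All proofs are in the Appendix.

## 2 The Basic Setting

### 2.1 The framework

Let $Y\in\{-1,1\}$ be the outcome, and let $\psi(y,x)>0$ be the utility lost through a wrong action when $(Y,X)=(y,x)$. The optimal cutoff is $c(x)=\psi(-1,x)/[\psi(-1,x)+\psi(1,x)]$.

Let $\mathcal K$ be a kernel with a measurable feature map $\phi$ into a separable Hilbert space. Following Sun (2024), define $\Phi(x)=(\phi(x),-c(x))$ and $\mathcal K_c(x,\tilde x)=\langle\Phi(x),\Phi(\tilde x)\rangle$. Scores have the form $f=\kappa_0+\langle\kappa,\Phi\rangle$, where $\kappa=(\kappa_\phi,\kappa_c)$, $\kappa_c\ge0$, and $\kappa_0\in\mathbb K_0$.

**Assumption 1** *(i) The pairs $(X_i,Y_i)$, $i\in[n]$, are i.i.d. (ii) $\psi$ is measurable, $\psi\le\psi_{\max}$, and $\mathcal K_c(x,x)\le R^2$ for all $x$. (iii) $\mathbb K_0$ is a nonempty compact subset of $[-\bar\kappa_0,\bar\kappa_0]$.*

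Write $\psi_i=\psi(Y_i,X_i)$ and $\bar\psi=n^{-1}\sum_i\psi_i$. Let $q_i$ equal $q^+$ or $q^-$ according to the sign of $Y_i$, where $q^\pm\ge1$. The MU-SVM $\hat f$ is any measurable minimizer of
$$\frac1n\sum_{i=1}^n\frac{\psi_i}{\bar\psi}\,[q_i-Y_if(X_i)]_++\frac\mu2\|\kappa\|^2. \tag{1}$$

The expected loss is $Q_{\rm MU}(f)=E[\psi(Y,X)1\{Yf(X)\le0\}]$. For margins $\gamma^\pm>0$, let $h_\gamma(r,\pm1)=\min\{1,[1-r/\gamma^\pm]_+\}$. The in-sample ramp loss is
$$Q_{n,h_\gamma}(f)=\frac1n\sum_{i=1}^n\psi_i\,h_\gamma(Y_if(X_i),Y_i),$$
and $Q_{h_\gamma}(f)$ is its population counterpart.

### 2.2 The effective dimension

Let $\underline\gamma=\min(\gamma^+,\gamma^-)$. For $p\in(0,1]$, define
$$\mathbf S=\frac{\psi_{\max}}{n\mu\underline\gamma\bar\psi}\big(\mathcal K_c(X_i,X_j)\big)_{i,j\le n},\qquad d_p=\operatorname{tr}(\mathbf S^p).$$
The statistic $d_p$ is the sum of the $p$-th powers of the eigenvalues of $\mathbf S$. It serves as our effective dimension. Let
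$$L=\log\Big[n\Big(5+\frac{\bar\kappa_0+R^2/\mu}{\underline\gamma}\Big)\Big].$$
Throughout, $C$ is a universal constant whose value may change from line to line.

## 3 Theoretical results

### 3.1 Finite Sample Generalization Bound

**Theorem 1** *Let Assumption 1 hold, and fix $p\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$Q_{\rm MU}(\hat f)\le Q_{n,h_\gamma}(\hat f)+C\psi_{\max}L^3\left[\Big(\frac{d_p}{n}\Big)^{\alpha}+\Big(\frac{\log(e/\delta)}{n}\Big)^{\alpha'}\right],$$
*where the exponents may be fixed in either of two ways:*

*(i) $\alpha=\min\{1,\,5/(12-8p)\}$ and $\alpha'=5/12$. In particular, $\alpha=1$ for every $p\ge7/8$.*

*(ii) $\alpha=1/(2-p)$ and $\alpha'=1/2$.*

Part (i) is the main result. Part (ii) comes from the same proof and retains the usual sampling term. Its exponent $1/(2-p)$ also appears in the excess risk bound of Steinwart and Christmann (2008, Theorem 7.23).

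To compare with Sun's Theorem 4, let $\gamma^+=\gamma^-$. Its complexity term is of order at least
$$B=\frac{\psi_{\max}R}{\underline\gamma}\sqrt{\frac{q^++q^-}{n\mu}}.$$
Since $\psi_{\max}d_1/n\le B^2/\bar\psi$, the choice $p=1$ already squares this term, measured relative to $\bar\psi$. A smaller $p$ exploits the decay of the eigenvalues. The intercept now enters only through a logarithm.

As in Sun's Corollary 6, a union bound permits a data-driven choice of $\mu$, $\gamma$, $p$, and the kernel from a finite grid. The mean utility is at least the utility under perfect foresight minus $Q_{\rm MU}(\hat f)$, so the theorem also bounds it from below.

The main step is a statement about a double sample. There are $m$ pairs of points, indexed by $j=(i,\pm1)$. A sign vector $\sigma\in\{-1,1\}^m$ assigns $(i,\sigma_i)$ to training and $(i,-\sigma_i)$ to testing. Point $j$ has a vector $x_j$ in a Euclidean space, an offset $o_j\in\mathbb R$, a weight $\omega_j\in[0,1]$, and a convex 1-Lipschitz loss $\ell_j:\mathbb R\to\mathbb R$. For a finite convex function $\Psi$, define
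$$w(\sigma)=\arg\min_w\Big\{\tfrac12\|w\|^2+\Psi(w)+\sum_{i=1}^m\ell_{i,\sigma_i}(\langle x_{i,\sigma_i},w\rangle)\Big\},\qquad u_j=o_j+\langle x_j,w(\sigma)\rangle,$$
$$\Gamma(\sigma)=\sum_{i=1}^m\big[\omega_{i,-\sigma_i}1\{u_{i,-\sigma_i}\le-1\}-\omega_{i,\sigma_i}1\{u_{i,\sigma_i}\le1\}\big].$$

**Proposition 2** *Let $\beta,L,t$ be numbers with $0<\beta\le1$, $L\ge\log(4m+1)$, and $L^2\le t\le m\beta^2$. Suppose that*
$$\max_j\|x_j\|^2\le\beta/L,\qquad \Big\|\sum_jx_jx_j^\top\Big\|_{\rm op}\le m\beta/t. \tag{2}$$
*If $\sigma$ is uniform, then with probability at least $1-e^{-t}$,*
$$\Gamma(\sigma)\le Cm\,\beta^{1/2}\big(\beta^3+t/m\big)^{1/4}.$$

Stability suggests a bound of about $m\beta$. The proposition gives $m\beta^{5/4}$, even at the failure probability $\exp(-m\beta^3)$. This probability is small enough to allow a union bound over the leading eigendirections, in which the SVM need not be stable.

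The proof first shows that a noisy gradient and a short message determine every $u_j$ to within one unit. It then perturbs $\sigma$ in a direction that barely moves the gradient. If $\Gamma$ were large, the perturbed law would have negative relative entropy.

Several ingredients are borrowed:

- Information arguments on a double sample follow Steinke and Zakynthinou (2020). Hanneke and Kontorovich (2026) relate entropy to the spread of SVM solutions.
- Decomposing a measure by Gaussian observations comes from Eldan (2018) and El Alaoui and Montanari (2022).
- Linearizing the loss at the population solution is a classical device (Steinwart and Christmann (2008, Chapter 5)).
- Our message encodes margins by the updates of the perceptron (Novikoff (1962)), an idea used for covering numbers by Zhang (2002).
- Lemma 6(i) combines Marton's (1996) coupling with the midpoint convexity of entropy studied by Ollivier and Villani (2012) and Gozlan et al. (2014).

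### 3.2 Rates and Lower Bounds

**Corollary 3** *Let Assumption 1 hold. Suppose that the eigenvalues of $E[\Phi(X)\otimes\Phi(X)]$ satisfy $\lambda_j\le Mj^{-a}$ with $a>1$. Put*
$$\nu=\frac1n\Big(\frac{M\psi_{\max}}{\mu\underline\gamma\,E\psi}\Big)^{1/a}.$$
*Then, for a constant $C_a$ depending only on $a$,*
$$E\big[Q_{\rm MU}(\hat f)-Q_{n,h_\gamma}(\hat f)\big]_+\le C_a\psi_{\max}L^4\big(\nu^\alpha+n^{-\alpha'}\big),$$
*where $(\alpha,\alpha')$ is either pair in Theorem 1 with $p=1/a$. For $a\le8/7$, the last factor can be taken to be $\nu+n^{-5/12}$.*

The Laplace kernel with $d$ covariates has $a=1+1/d$ when the covariates have a bounded density with bounded support (Widom (1963)). The fast rate therefore applies once $d\ge7$. For $a\le8/7$ and fixed $M$, $\gamma$, and $\psi$, the term $\nu$ is of at least the order of $n^{-5/12}$ whenever $\mu\le n^{-2/3}$.

**Proposition 4** *Let $a>1$, $\psi\equiv1$, $q^\pm=1$, and $\gamma^\pm=\gamma\le1$. Suppose that $\nu=(\mu\gamma)^{-1/a}/n\le1$. For each statement below, there is a problem satisfying Assumption 1, with $\lambda_j\le j^{-a}$, $R^2\le2n\mu\gamma+1/4$, and $\bar\kappa_0\le\gamma$, in which it holds.*

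*(i) If $n\nu\ge2$, then with probability at least $1-e^{-n\nu/48}$,*
$$Q_{\rm MU}(\hat f)-Q_{n,h_\gamma}(\hat f)\ge\nu/32.$$

*(ii) If $\nu_*=\nu^{a/(2a-1)}$ satisfies $n\nu_*^2\ge64$, then*
$$E\big[Q_{h_\gamma}(\hat f)-Q_{n,h_\gamma}(\hat f)\big]\ge\nu_*/200-2e^{-n/32}.$$

Part (i) adapts the missing-mass argument of Ehrenfeucht et al. (1989). It shows that our complexity term is optimal up to logarithms for $a\le8/7$. Part (ii) shows that the exponent in Theorem 1(i) is unattainable for the ramp risk whenever $1<a<3/2$.

## 4 Conclusion

For kernels with slowly decaying eigenvalues, the complexity term of the MU-SVM is linear in the effective dimension per observation, however noisy the outcomes are. We do not know whether this remains true beyond $a=8/7$, or what the best sampling exponent $\alpha'$ is. Removing the logarithms and finding constants suitable for empirical work are also open problems.

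## 5 Appendix of Proofs

**Proof of Theorem 1.** We use Proposition 2, which is proved afterwards. Let $\varsigma=3$ in Part (i) and $\varsigma=2$ in Part (ii). Then
$$\alpha=\min\Big\{1,\frac{2+\varsigma}{4[\varsigma-p(\varsigma-1)]}\Big\}\ \ge\ \alpha'=\frac{2+\varsigma}{4\varsigma}.$$
The ramp loss increases with $\gamma^\pm$, so we may take $\gamma^+=\gamma^-=\gamma$. Put $\Delta=(\log(e/\delta)/n)^{\alpha'}$.

**Step I: Reduce to a margin count.** It suffices to show that, for every $\gamma>0$, with probability at least $1-\delta$,
$$Q_{\rm MU}(\hat f)\le\frac1n\sum_i\psi_i1\{Y_i\hat f(X_i)\le\gamma\}+C\psi_{\max}L^2\big[(d_p/n)^\alpha+\Delta\big]. \tag{3}$$
To see this, apply (3) with margin $l\gamma/n$ and failure probability $\delta/n$ for each $l\in[n]$. This at most doubles $L$, multiplies $d_p$ by $(n/l)^p$, and multiplies $\Delta$ by at most $2L$. Now average over $l$, using
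$$\frac1n\sum_l1\{r\le l\gamma/n\}\le h_\gamma(r,y)+\frac1n,\qquad \frac1n\sum_l(n/l)^{p\alpha}\le L.$$

**Step II: Symmetrize.** Let $\omega=\psi/\psi_{\max}$ and $\Omega=\sum_i\omega_i$. We have $\Pr(\Omega<1)\le eEe^{-\Omega}\le\exp(1-nE\omega/2)$. If the last expression exceeds $\delta/2$, then (3) follows from $Q_{\rm MU}\le E\psi$. We may therefore restrict attention to $\Omega\ge1$, at a cost of $\delta/2$. We may also assume $d_p\le n$, since otherwise (3) is trivial.

Draw an independent test sample of size $n$. Given the training sample, its $\omega$-weighted error count is at least $nQ_{\rm MU}(\hat f)/\psi_{\max}-\sqrt n$ with probability at least $3/4$, by Chebyshev's inequality. Pair the two samples and condition on the $2n$ points $(X_j,Y_j)$, $j=(i,\pm1)$. A uniform $\sigma\in\{-1,1\}^n$ then selects the training sample. Define
$$G(\sigma)=\sum_{j\text{ test}}\omega_j1\{Y_j\hat f(X_j)\le0\}-\sum_{j\text{ training}}\omega_j1\{Y_j\hat f(X_j)\le\gamma\}.$$

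Let $D=e^L\ge5n$, $\varepsilon=D^{-7}$, and $k_0=\log(1/\delta)+10L$. Classify $\sigma$ by $T=\max(1,\lceil d_p\rceil)$ and by the largest $\Omega_0\in\{1,1+\varepsilon,1+2\varepsilon,\dots\}$ not exceeding $\Omega$. There are at most $D^9$ classes. Fix one, and let $\mathcal A$ be the set of its members with
$$G(\sigma)>C_1L^2n\big[(T/n)^\alpha+\Delta\big].$$
We will show that $\Pr(\mathcal A)<e^{-k_0}$ for a large universal $C_1$. This proves (3), because $\delta/2+\frac43D^9e^{-k_0}\le\delta$. Suppose, to the contrary, that $\Pr(\mathcal A)\ge e^{-k_0}$.

We work in the span of the $2n$ feature vectors and the $\kappa_c$-axis, which contains every solution $\hat\kappa$. With $\gamma'=\gamma/4$, put
$$x_j=\frac{Y_j\Phi(X_j)}{\sqrt{\mu\Omega_0\gamma'}},\qquad w=\sqrt{\frac{\mu\Omega_0}{\gamma'}}\,\kappa,\qquad v_0=\frac{\kappa_0}{\gamma'}.$$
The objective (1) is proportional to
$$\frac{\Omega}{2\Omega_0}\|w\|^2+\sum_{j\text{ training}}\omega_j\big[q_j/\gamma'-Y_jv_0-\langle x_j,w\rangle\big]_+. \tag{4}$$
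Comparing $\hat\kappa$ with $0$ in (1) gives $\|\hat\kappa\|\le2R/\mu$. Hence the solution satisfies $\|w\|^2\le16D$ and $|v_0|\le4D$. Also, $\|x_j\|^2\le4D$. For $\sigma\in\mathcal A$, the operator $\Sigma_\sigma=\sum_{j\text{ training}}x_jx_j^\top$ satisfies $\operatorname{tr}\Sigma_\sigma^p\le8T$.

**Step III: Split the pairs into groups.** Start with $I=[n]$. While $|I|>8k_0$, we remove from $I$ a group of $m=\lceil|I|/8\rceil$ pairs. This produces at most $CL$ groups. To choose a group, set
$$\beta=\max\Big\{\Big(\frac{1600LT}{m}\Big)^{1/[\varsigma-p(\varsigma-1)]},\ \Big(\frac{100Lk_0}{m}\Big)^{1/\varsigma}\Big\}.$$
If $\beta>1$, take any $m$ pairs. They contribute at most $m$ to $G$.

If $\beta\le1$, put $t=m\beta^\varsigma$, $k=\lfloor t/(50L)\rfloor$, and $s=(8T/k)^{1/p}$. Then $100Lk_0\le t\le m\beta^2$ and $k\ge t/(100L)$. The definition of $\beta$ gives
$$2s\le\beta^{1-\varsigma}=m\beta/t,\qquad\text{and hence}\qquad 4ks/m\le\beta/L. \tag{5}$$

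Let $\bar\sigma$ be the mean of the uniform law on $\mathcal A$. Subadditivity of entropy and Pinsker's inequality give $\|\bar\sigma\|^2\le2k_0$. Two independent draws from $\mathcal A$ thus disagree on at least $(|I|-2k_0)/2$ coordinates of $I$ on average. Choose $\sigma^1,\sigma^2\in\mathcal A$ that disagree on a set $I'\subseteq I$ with $|I'|\ge|I|/4$.

Let $\mathcal V$ be spanned by the $\kappa_c$-axis and the leading $k$ eigenvectors of each of $\Sigma_{\sigma^1}$ and $\Sigma_{\sigma^2}$. Write $x_j^\perp$ for the projection of $x_j$ on $\mathcal V^\perp$. For each of the two operators, the remaining eigenvalues are at most $s$, and their sum is at most $8Ts^{1-p}=ks$. Both points of every pair in $I'$ occur in one of the two operators. Hence the sum of $x_j^\perp x_j^{\perp\top}$ over these points has norm at most $2s$ and trace at most $2ks$.

As the group, take the $m$ pairs in $I'$ with the smallest values of $\|x_{i,1}^\perp\|^2+\|x_{i,-1}^\perp\|^2$. Since $|I'|-m+1\ge m/2$, these values are at most $4ks/m$. By (5), the projected vectors of the group satisfy (2).

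**Step IV: Take a union bound over the leading directions.** Consider a group with $\beta\le1$. Write the solution of (4) as $w=v+w^\perp$ with $v\in\mathcal V$. Given $(v_0,v)$, the vector $w^\perp$ minimizes (4) over $\mathcal V^\perp$ without constraint.

The point $(v_0,v)$ lies in a ball of radius $8D$ and dimension at most $2k+2$. This ball has an $\varepsilon$-net with at most $(1+16D^8)^{2k+2}\le e^{40kL}$ points. For a net point $(v_0^\circ,v^\circ)$ and any $\sigma$, let $w^\circ(\sigma)$ minimize (4) over $\mathcal V^\perp$, with $(v_0,v)$ fixed at the net point and $\Omega/\Omega_0$ replaced by one.

Given the signs outside the group, this is the problem in Proposition 2, with the other training points forming $\Psi$. Take the offsets $o_j=Y_jv_0^\circ+\langle x_j,v^\circ\rangle-2$. With probability at least $1-e^{-t}$, the resulting statistic satisfies
$$\Gamma\le Cm\beta^{(2+\varsigma)/4}. \tag{6}$$
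Since $t-40kL\ge t/5\ge20Lk_0$, the probability that (6) fails for some group and some net point is at most $ne^{-20Lk_0}<e^{-k_0}$. Thus some $\sigma\in\mathcal A$ satisfies (6) for all of them.

For this $\sigma$ and a given group, take the net point nearest to $(v_0,v)$. Both $w^\perp$ and $w^\circ$ have norm at most $D^{3/2}$; for $w^\circ$, the first-order condition gives $\|w^\circ\|\le2n\sqrt D$. On this ball, the two objectives differ by at most $\varepsilon D^3/2+3n\sqrt D\,\varepsilon\le\varepsilon D^3$. Strong convexity gives $\|w^\perp-w^\circ\|^2\le2\varepsilon D^3$. Therefore
$$\big|o_j+\langle x_j^\perp,w^\circ\rangle-(Y_j\hat f(X_j)/\gamma'-2)\big|\le3\sqrt D\,\varepsilon+2\sqrt D\sqrt{2\varepsilon D^3}\le1.$$
So $Y_j\hat f(X_j)\le0$ implies $u_j\le-1$, and $u_j\le1$ implies $Y_j\hat f(X_j)\le\gamma$. The contribution of the group to $G(\sigma)$ is thus at most $\Gamma$.

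**Step V: Add the groups.** Each group contributes at most
$$Cm\min(1,\beta)^{(2+\varsigma)/4}\le Cm\big[(LT/m)^\alpha+(Lk_0/m)^{\alpha'}\big]\le CLn\big[(T/n)^\alpha+\Delta\big].$$
The ungrouped pairs contribute at most $\min(n,8k_0)\le CLn\Delta$. There are at most $CL$ groups, so a large $C_1$ contradicts $\sigma\in\mathcal A$. ■

The proof of Proposition 2 uses two lemmas. We write $\mathrm{KL}$ for relative entropy. The first lemma is a version of the contraction principle of Ledoux and Talagrand (1991).

**Lemma 5** *Let the law of $\sigma\in\{-1,1\}^m$ have relative entropy at most $t>0$ with respect to the uniform law. Suppose that $\sum_i\|g_i\|^2\le B$ and $\|\sum_ig_ig_i^\top\|_{\rm op}\le B/t$. Let each $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$. For any random vector $\xi$, possibly dependent on $\sigma$,*
$$E\sum_i\sigma_i\varphi_i(\langle g_i,\xi\rangle)\le\sqrt{6B\,E\|\xi\|^2}.$$

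**Proof of Lemma 5.** Consider a set of real pairs $(y_1,y_2)$ for which $A_\pm=\sup e^{y_1\pm y_2}$ are finite, and define $y_0$ by $e^{2y_0}=A_+/A_-$. Then $e^{y_1}\le\sqrt{A_+A_-}\,e^{-|y_2-y_0|}$, and so
$$\sup e^{y_1+\varphi_i(y_2)}+\sup e^{y_1-\varphi_i(y_2)}\le2\sqrt{A_+A_-}\cosh\varphi_i(y_0)\le A_++A_-.$$

For $c>0$, let $Z(\sigma)=\sup_\xi[\sum_i\sigma_i\varphi_i(\langle g_i,\xi\rangle)-c\|\xi\|^2]$ and $\theta=ct/B$. Apply the preceding inequality, after rescaling, to one coordinate at a time. Under the uniform law, this gives
$$Ee^{\theta Z}\le E\exp\Big(\frac{t}{4B}\Big\|\sum_i\sigma_ig_i\Big\|^2\Big)\le\det\Big(I-\frac t{2B}\sum_ig_ig_i^\top\Big)^{-1/2}\le e^{t/2}.$$
The middle step uses $e^{\|x\|^2/2}=Ee^{\langle x,N\rangle}$ for a standard Gaussian $N$, together with $\cosh y\le e^{y^2/2}$.

By the Gibbs variational inequality, $EZ\le3t/(2\theta)=3B/(2c)$ under the given law. The expectation in the lemma is therefore at most $cE\|\xi\|^2+3B/(2c)$. Optimizing over $c$ completes the proof. ■

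**Lemma 6** *Let $\eta,\epsilon>0$ and $\|g_i\|^2\le\epsilon\eta$. Put $z(y)=\sum_iy_ig_i$ for $y\in\mathbb R^m$. For a fixed vector $O$, let*
$$\mathcal E(\sigma)=\frac{\|O-z(\sigma)\|^2}{2\eta},\qquad\pi_O(\sigma)\propto e^{-\mathcal E(\sigma)},\qquad\mathcal D(\rho)=\mathrm{KL}(\rho\,\|\,\pi_O).$$

*(i) Any two laws $\rho,\rho'$ on $\{-1,1\}^m$ have a coupling $(\sigma,\sigma')$ such that, for all functions $f_i\ge0$,*
$$E\|z(\sigma)-z(\sigma')\|^2+2E\sum_{i:\sigma_i\ne\sigma_i'}[f_i(\sigma)+f_i(\sigma')]\le16\eta\big[\mathcal D(\rho)+\mathcal D(\rho')+m\epsilon^2\big]+\frac1\eta E\sum_i[f_i(\sigma)^2+f_i(\sigma')^2].$$

*(ii) Let $\sigma\sim\rho$ and $\tau_i=\langle g_i,O-z(\sigma)\rangle/\eta$. For any fixed $y\in[-1,1]^m$ and $\theta\in(0,1/2]$,*
$$E\big[\langle\sigma-\tau,y\rangle-\langle\tau,\sigma\rangle\big]\le\frac{\mathcal D(\rho)}\theta+\theta\Big[2\|y\|^2+\frac{\|z(y)\|^2+E\|z(\sigma)\|^2}\eta\Big]+2m\epsilon.$$

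**Proof of Lemma 6.** Let $\mathsf d(r)=\frac12[(1+r)\log(1+r)+(1-r)\log(1-r)]$. Then $\mathsf d'=\operatorname{artanh}$ and $\mathsf d(r)\ge r^2/2$. Let $\zeta$ be a random sign vector, and let the $\sigma$-field $\mathcal F_{i-1}$ determine $\zeta_1,\dots,\zeta_{i-1}$. The chain rule and Jensen's inequality give
$$0\le\mathcal D(\text{law of }\zeta)\le\sum_iE\,\mathsf d\big(E[\zeta_i\mid\mathcal F_{i-1}]\big)+E\mathcal E(\zeta)+c_O, \tag{7}$$
where $c_O$ does not depend on $\zeta$. The second inequality is an equality for the natural filtration of $\zeta$.

**Part (i).** Let $P_i=\rho(\sigma_i=1\mid\sigma_{<i})$ and $P_i'=\rho'(\sigma_i'=1\mid\sigma'_{<i})$. Generate the coordinates in order, using one fresh uniform variable for both $\sigma_i$ and $\sigma_i'$. They then disagree with conditional probability $|P_i-P_i'|$. With $0/0=0$, put
$$\Delta_i=\frac{(P_i-P_i')^2}{P_i+P_i'}+\frac{(P_i-P_i')^2}{2-P_i-P_i'}\ \ge\ 2(P_i-P_i')^2.$$

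Let $\zeta_i$ equal $\sigma_i$ or $\sigma_i'$ according to an independent fair coin. Given the whole past, its mean is $P_i+P_i'-1$. Dropping the subscript,
$$\frac{\mathsf d(2P-1)+\mathsf d(2P'-1)}2-\mathsf d(P+P'-1)=\frac{P+P'}2\,\mathsf d\Big(\frac{P-P'}{P+P'}\Big)+\frac{2-P-P'}2\,\mathsf d\Big(\frac{P-P'}{2-P-P'}\Big)\ge\frac\Delta4.$$
Moreover,
$$E[\mathcal E(\zeta)\mid\sigma,\sigma']=\frac{\mathcal E(\sigma)+\mathcal E(\sigma')}2-\frac{\|z(\sigma)-z(\sigma')\|^2}{8\eta}+\sum_{i:\sigma_i\ne\sigma_i'}\frac{\|g_i\|^2}{2\eta}.$$
Insert these two displays in (7), and use $\epsilon|P_i-P_i'|/2\le\Delta_i/8+\epsilon^2/4$. We obtain
$$\sum_iE\Delta_i+\frac1\eta E\|z(\sigma)-z(\sigma')\|^2\le4\mathcal D(\rho)+4\mathcal D(\rho')+2m\epsilon^2. \tag{8}$$

Next, let $\delta_i=\Pr(\sigma_i\ne\sigma_i'\mid\sigma_{\le i},\sigma'_{<i})$. It equals $[P_i-P_i']_+/P_i$ if $\sigma_i=1$, and $[P_i'-P_i]_+/(1-P_i)$ otherwise. Hence $E\delta_i^2\le2E\Delta_i$. Given $\sigma_{\le i}$, the later coordinates of $\sigma$ are independent of $\sigma'_{\le i}$. Therefore
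$$2E\big[1\{\sigma_i\ne\sigma_i'\}f_i(\sigma)\big]=2E[\delta_if_i(\sigma)]\le2\eta E\Delta_i+Ef_i(\sigma)^2/\eta.$$
The same bound holds with the roles of $\sigma$ and $\sigma'$ exchanged. Summing over $i$ and using (8) proves Part (i).

**Part (ii).** Independently for each $i$, let $\zeta_i=\sigma_i$ with probability $1-\theta$. Otherwise, let $\zeta_i$ be a fresh sign with mean $-y_i$. Put $r_i=E[\sigma_i\mid\sigma_{<i}]$. Given $(\sigma_{<i},\zeta_{<i})$, the mean of $\zeta_i$ is $\tilde r_i=(1-\theta)r_i-\theta y_i$.

Comparing power series shows that $r\operatorname{artanh}r\ge|\operatorname{artanh}r-r|$. Thus $(r+y_i)\operatorname{artanh}r\ge y_ir$ for $|r|<1$. By convexity,
$$\mathsf d(\tilde r_i)-\mathsf d(r_i)\le-\frac\theta{1-\theta}(\tilde r_i+y_i)\operatorname{artanh}\tilde r_i\le-\frac{\theta y_i\tilde r_i}{1-\theta}\le-\theta y_ir_i+2\theta^2y_i^2.$$
The resulting inequality extends to $|\tilde r_i|=1$ by continuity.

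Since $E[\sigma-\zeta\mid\sigma]=\theta(\sigma+y)$ and $\operatorname{Var}(\zeta_i\mid\sigma)\le4\theta$,
$$E[\mathcal E(\zeta)\mid\sigma]-\mathcal E(\sigma)\le\theta\langle\tau,\sigma+y\rangle+\frac{\theta^2\|z(\sigma+y)\|^2}{2\eta}+2\theta m\epsilon.$$
Insert both bounds in (7) and divide by $\theta$. ■

**Proof of Proposition 2.** Let $\sigma$ have any law whose relative entropy with respect to the uniform law is at most $t$. Put $K=t+m\beta^3\le2m\beta^2$. We will show that
$$E\Gamma\le C\beta^{1/2}m^{3/4}K^{1/4}. \tag{9}$$
This suffices: if $\Gamma$ exceeded the right side on a set of probability greater than $e^{-t}$, the uniform law on that set would violate (9). Write $b=\beta/L$ and $w=w(\sigma)$.

**Step I: Linearize the losses.** Let $w_0$ minimize $\frac12\|v\|^2+\Psi(v)+\frac12\sum_j\ell_j(\langle x_j,v\rangle)$. By the first-order condition, there are subgradients $\dot\ell_j\in[-1,1]$ of $\ell_j$ at $\langle x_j,w_0\rangle$ such that $w_0$ also minimizes
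$$F_0(v)=\tfrac12\|v\|^2+\Psi(v)+\tfrac12\sum_j\dot\ell_j\langle x_j,v\rangle.$$
Define
$$r_j(v)=\ell_j(\langle x_j,v\rangle)-\ell_j(\langle x_j,w_0\rangle)-\dot\ell_j\langle x_j,v-w_0\rangle,\qquad g_i=\tfrac12\big(\dot\ell_{i,1}x_{i,1}-\dot\ell_{i,-1}x_{i,-1}\big),$$
and $z(y)=\sum_iy_ig_i$. The remainder $r_j$ is a nonnegative 2-Lipschitz function of $\langle x_j,v-w_0\rangle$ that vanishes at zero. Up to a constant, the objective defining $w(\sigma)$ is
$$F_0(v)+\langle z(\sigma),v\rangle+\sum_ir_{i,\sigma_i}(v). \tag{10}$$
Comparing its values at $w$ and $w_0$ gives
$$\|w-w_0\|\le2\|z(\sigma)\|,\qquad\sum_ir_{i,\sigma_i}(w)\le\|z(\sigma)\|^2/2.$$

We have $\|g_i\|^2\le b$. By (2), Lemma 5 applies with $B=m\beta$ to each of the families $(g_i)$, $(x_{i,1})$, and $(x_{i,-1})$. Taking $\xi=z(\sigma)$ yields $E\|z(\sigma)\|^2\le6m\beta$. Next, write $r_{i,-\sigma_i}=r_{i,\sigma_i}+\sigma_i(r_{i,-1}-r_{i,1})$ and apply the lemma twice with $\xi=w-w_0$. This yields
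$$E\sum_ir_{i,-\sigma_i}(w)\le51m\beta. \tag{11}$$

Finally, let $w'=w(\sigma')$. Adding the strong convexity inequalities for (10) at $\sigma$ and $\sigma'$, and using $2\langle x,y\rangle\le\|x\|^2+\|y\|^2$, we get
$$\|w-w'\|^2\le\|z(\sigma)-z(\sigma')\|^2+2\sum_{i:\sigma_i\ne\sigma_i'}\big[r_{i,-\sigma_i}(w)-r_{i,-\sigma_i}(w')+r_{i,-\sigma_i'}(w')-r_{i,-\sigma_i'}(w)\big]. \tag{12}$$

**Step II: Encode the margins.** Let $O=z(\sigma)+\sqrt\eta\,N$, where $N$ is an independent standard Gaussian vector and $\eta$ is chosen below. Put $\epsilon=b/\eta$ and $l_0=\lceil\log_2m\rceil$.

We construct messages $U_{l_0},\dots,U_0$ in turn. Let $\mathcal G_l$ be generated by $O,U_{l_0},\dots,U_l$, and let $\mathcal G_{l_0+1}$ be generated by $O$. The construction ensures that $\mathcal G_l$ determines every $u_j$ to within $2^l$. This holds for $l=l_0+1$, because $|\langle x_j,w-w_0\rangle|\le2mb\le2m$.

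At stage $l$, put $\bar w=E[w\mid\mathcal G_{l+1}]$ and start from $v=0$. While some $j$ has $|\langle x_j,w-\bar w-v\rangle|>2^l$, take the first such $j$ and add $\pm2^lx_j/b$ to $v$, with the sign of that inner product. Each update raises
$$2\langle v,w-\bar w\rangle-\|v\|^2$$
by at least $4^l/b$. This expression never exceeds $\|w-\bar w\|^2$, so the number $T_l$ of updates is bounded. Let $U_l$ list the updates and end with a stop symbol.

The final $v$ is $\mathcal G_l$-measurable, so $\bar w+v$ gives the required accuracy. It also follows that
$$ET_l\le4^{-l}b\,E\big\|E[w\mid\mathcal G_l]-E[w\mid\mathcal G_{l+1}]\big\|^2. \tag{13}$$
The messages form a prefix code with $4m+1$ symbols, so $U_l$ has Shannon entropy at most $(ET_l+1)L$. Let $H$ be the sum of these entropies.

**Step III: Bound the entropy of the messages.** Let $\rho_l$ be the conditional law of $\sigma$ given $\mathcal G_l$. The law $\pi_O$ in Lemma 6 is the posterior of $\sigma$ given $O$ under a uniform prior. The chain rule for relative entropy therefore gives
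$$E\mathcal D(\rho_l)\le t+H\quad\text{for all }l. \tag{14}$$

Apply Lemma 6(i) to $\rho_l$ and $\rho_{l+1}$. Under the coupling, the two values of each $u_j$ are within $2^{l+1}$ of the same $\mathcal G_{l+1}$-measurable number. So the bracket in (12) is at most $f_i(\sigma)+f_i(\sigma')$, where
$$f_i(\sigma)=\min\{2^{l+3},\,r_{i,-\sigma_i}(w(\sigma))\}.$$
Since $f_i^2\le2^{l+3}r_{i,-\sigma_i}$, Jensen's inequality with (11) and (14) gives
$$E\big\|E[w\mid\mathcal G_l]-E[w\mid\mathcal G_{l+1}]\big\|^2\le C\big[\eta(t+H+m\epsilon^2)+2^lm\beta/\eta\big].$$
Substitute this in (13) and sum over the $l_0+1\le2L$ stages. For a universal $C_2\ge1$,
$$H\le2L^2+C_2\beta\big[\eta(t+H+m\epsilon^2)+m\beta/\eta\big].$$
Choose $\eta=1/(2C_2\beta)$. Then
$$\epsilon\le C\beta^2,\qquad t+H\le CK. \tag{15}$$

**Step IV: Use the gap between the two thresholds.** Let $\hat u_j$ be $\mathcal G_0$-measurable with $|\hat u_j-u_j|\le1$, and put $\hat h_j=\omega_j1\{\hat u_j\le0\}$. Let $h_j^*=\omega_j1\{u_j\le-1\}$ for a test point, and $h_j^*=\omega_j1\{u_j\le1\}$ for a training point. Define two vectors in $[-1,1]^m$ by
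$$\hat\chi_i=\hat h_{i,-1}-\hat h_{i,1},\qquad\chi_i^*=h^*_{i,-1}-h^*_{i,1}.$$
Then $\Gamma=\langle\sigma,\chi^*\rangle$, and $\chi^*$ depends on $\sigma$ alone.

We have $\hat h_j\ge h_j^*$ at test points and $\hat h_j\le h_j^*$ at training points. Hence $\sigma_i(\hat\chi_i-\chi_i^*)=|\hat\chi_i-\chi_i^*|$, and so
$$\Gamma\le\langle\sigma,\hat\chi\rangle-\tfrac12\|\hat\chi-\chi^*\|^2. \tag{16}$$

**Step V: Find a direction that barely moves $z$.** Let $A=\beta^{-2/3}$ and $\Lambda=\sqrt{m/K}$. Define
$$V(\chi)=\arg\min_{V\in[-A,A]^m}\big\{\|V-\chi\|^2+\|z(V)\|^2/\Lambda\big\}.$$
This is a proximal map, so it is 1-Lipschitz, and $V(0)=0$. Write $V=V(\hat\chi)$. Then $\|V\|^2\le m$. Comparing the objective with its value at zero gives $\|z(V)\|^2\le\Lambda m$.

Let $\xi=z(V)/\Lambda$, so that $\|\xi\|^2\le m/\Lambda$. Let $\operatorname{clip}_A$ denote truncation to $[-A,A]$. The first-order condition is $V_i=\operatorname{clip}_A(\hat\chi_i-\langle g_i,\xi\rangle)$. If $|V_i|<A$, then
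$$\hat\chi_i-V_i=\operatorname{clip}_{A+1}(\langle g_i,\xi\rangle).$$
At the other coordinates, which number at most $m/A^2$, the two sides differ by at most 2. Lemma 5 gives
$$E\langle\sigma,\hat\chi-V\rangle\le m\sqrt{6\beta/\Lambda}+2m/A^2. \tag{17}$$

The vector $\tau$ in Lemma 6(ii) has entries $\tau_i=\langle g_i,N\rangle/\sqrt\eta$. It is centered and independent of $\sigma$. Thus $E\langle\tau,\sigma\rangle=0$ and $E\langle\tau,V(\chi^*)\rangle=0$, and
$$E\langle\tau,V\rangle=E\langle\tau,V(\hat\chi)-V(\chi^*)\rangle\le\tfrac12m\epsilon+\tfrac12E\|\hat\chi-\chi^*\|^2. \tag{18}$$

**Step VI: Perturb the signs.** Since $V$ is $\mathcal G_0$-measurable, we may apply Lemma 6(ii) with $\rho=\rho_0$ and $y=V/A$, and then take expectations. Use (14), (15), $E\|z(\sigma)\|^2\le6m\beta$, and $\Lambda\beta\ge1/\sqrt2$. The result is
$$E\langle\sigma-\tau,V\rangle\le C\Big[\frac{AK}\theta+\frac\theta Am\Lambda\beta+Am\beta^2\Big].$$
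Take $\theta=\frac12\min\{1,A\sqrt{K/(m\Lambda\beta)}\}$. As $K\le2m\beta^2$,
$$E\langle\sigma-\tau,V\rangle\le C\big[\sqrt{Km\Lambda\beta}+Am\beta^2\big]. \tag{19}$$

The left sides of (17), (18), and (19) add up to $E\langle\sigma,\hat\chi\rangle$. Substituting in (16), the terms in $\|\hat\chi-\chi^*\|^2$ cancel, leaving
$$E\Gamma\le C\big[\beta^{1/2}m^{3/4}K^{1/4}+m\beta^{4/3}\big].$$
The first term in the bracket is at least $m\beta^{5/4}\ge m\beta^{4/3}$. This proves (9). ■

**Proof of Corollary 3.** Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $n^{-1}\sum_i\Phi(X_i)\otimes\Phi(X_i)$. Projecting off the leading $k$ population eigenvectors shows that $E\sum_{j>k}\hat\lambda_j\le\sum_{j>k}\lambda_j$. With $k=\lfloor j/2\rfloor$, this gives $E\hat\lambda_j\le C_aMj^{-a}$. By Jensen's inequality,
$$E\sum_{j\le n}\hat\lambda_j^{1/a}\le C_aM^{1/a}L.$$
Hence $E[d_{1/a}1\{\bar\psi\ge E\psi/2\}]\le C_aLn\nu$.

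By Chebyshev's inequality, the event $\bar\psi<E\psi/2$ has probability at most $4\psi_{\max}/(nE\psi)$. Since $Q_{\rm MU}\le E\psi$, this event contributes at most $4\psi_{\max}/n$ to the expectation. Apply Theorem 1 with $\delta=1/(2n)$, and use Jensen's inequality once more. ■

**Proof of Proposition 4.** In both parts, $X\in\{0,1,\dots,J\}$. The kernel $\mathcal K$ vanishes except at the diagonal entries $(j,j)$ with $j\ge1$. Its covariance operator will have a single nonzero eigenvalue $\lambda\le(J+1)^{-a}$, of multiplicity $J$. Since $\mathcal K_c=\mathcal K+1/4$, eigenvalue interlacing gives $\lambda_1\le3/4$, $\lambda_j\le\lambda$ for $2\le j\le J+1$, and $\lambda_j=0$ afterwards. Thus $\lambda_j\le j^{-a}$.

**Part (i).** Let $J=\lfloor n\nu/2\rfloor$, $\mathbb K_0=[-\gamma,\gamma]$, and $\mathcal K(j,j)=2n\mu\gamma$. Give each point $(X,Y)=(j,-1)$, $j\ge1$, probability $1/(4n)$, and put the remaining mass on $(0,1)$. Then $\lambda=\mu\gamma/2\le(J+1)^{-a}$.

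By Chernoff's inequality, with probability at least $1-e^{-J/12}$, at most $J/2$ observations are negative. On this event the positive observations are the majority. Raising the constant $\kappa_0-\kappa_c/2$ to its largest value $\gamma$ then lowers (1), so $\hat\kappa_0=\gamma$ and $\hat\kappa_c=0$.

The problem now separates over $j$. If $j\ge1$ is observed $n_j$ times, then $\hat f(j)=\max(-1,\gamma-2\gamma n_j)$. Every training margin is at least $\gamma$, so $Q_{n,h_\gamma}(\hat f)=0$. Every unobserved $j$ is misclassified, so $Q_{\rm MU}(\hat f)\ge J/(8n)$. The claim follows from $J\ge n\nu/4$.

**Part (ii).** Let $J=\lfloor n\nu_*^2/64\rfloor$ and $\theta=\sqrt{J/n}$, so that $\nu_*/12\le\theta\le\nu_*/8$. Take $\mathbb K_0=\{0\}$ and $\mathcal K(j,j)=n\mu\gamma\theta$. Give $(0,1)$ probability $1/2$, and give each $(j,\pm1)$, $j\ge1$, probability $1/(4J)$. Then $\lambda=\mu\gamma/(2\theta)$, and
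$$\lambda(2J)^a=2^{a-1}\theta^{2a-1}\nu^{-a}\le1.$$

By Hoeffding's inequality, with probability at least $1-e^{-n/32}$ there are at least as many observations at $X=0$ as there are negative observations. On this event, lowering $\kappa_c$ to zero reduces (1), so $\hat\kappa_c=0$. Consequently $\hat f(j)=\operatorname{clip}_1(\gamma\theta S_j)$, where $S_j=\sum_{i:X_i=j}Y_i$ for $j\ge1$ and $S_0=0$. With $\varphi(r)=\min(1,r_+)$, the ramp gap on this event equals
$$G=\frac1n\sum_i\varphi(\theta Y_iS_{X_i})-E\big[\varphi(\theta YS_X)\mid\text{sample}\big].$$

Let $W'$ equal $\pm1$ with probability $1/(4J)$ each, and zero otherwise. Let $W$ be the sum of $n-1$ further independent copies of $W'$. Then
$$EG=\tfrac12E\big[\varphi(\theta(W+1))-\varphi(\theta(W+W'))\big]\ge\tfrac38\,\theta\,\Pr(0\le W\le1/\theta-1).$$
The variable $W$ is symmetric, $EW^2\le1/(2\theta^2)$, and $\theta\le1/8$. By Chebyshev's inequality, the last probability is at least $1/6$. Thus $EG\ge\theta/16\ge\nu_*/200$. Both $G$ and the ramp gap lie in $[-1,1]$, so the exceptional event costs at most $2e^{-n/32}$. ■
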